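# Leave-one-out rare-event estimation for the largest eigenvalue of white Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an exponentially small tail probability of the largest Wishart eigenvalue can be estimated from a bounded number of ordinary spectra, with no change of measure and no normalizing constant. The natural candidate is the Asmussen–Kroese estimator, which deletes one eigenvalue and integrates it out. We study it for the $\beta$-Laguerre ensemble as $n\to\infty$. The ratio $p/n$ stays above a constant larger than $1$ and may diverge, and the threshold exceeds the upper edge by at least a fixed fraction of the spectral width. In this regime the estimator is strongly efficient if and only if $\beta<2$. For $\beta<72$ we find the exact order of its relative second moment. This order is $\sqrt{\log n}$ for complex matrices and $n^{3-2\sqrt2}(\log n)^{3/\sqrt2}$ for quaternion matrices. Averaging over the deleted eigenvalue moves the transition. The average is strongly efficient for $\beta<3+2\sqrt2$, which covers real, complex and quaternion matrices, and it is not strongly efficient for $\beta>3+2\sqrt2$.

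## 1 Introduction

A test that a high-dimensional covariance matrix is the identity is often based on the largest sample eigenvalue. When many such tests are run together, the relevant $p$-values are too small for direct simulation. Jiang, Leder and Xu (2017) computed them by importance sampling: they generate a Wishart spectrum with one eigenvalue fewer and place the missing eigenvalue above the threshold. They remark that this resembles the method of Asmussen and Kroese (2006) for heavy-tailed sums.

There is, however, a difference between the two settings. For independent variables, drawing $n-1$ of them is the same as drawing $n$ and discarding one. A discarded eigenvalue, by contrast, leaves a hole in the spectrum. This paper determines what the hole costs when the Asmussen–Kroese estimator itself is applied to a Wishart spectrum.

### 1.1 Problem setting and related studies

The $\beta$-Laguerre ensemble with parameters $(n,p)$ is the law on $(0,\infty)^n$ with density

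$$
c_{n,p,\beta}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n w(\lambda_i),\qquad w(\lambda)=\lambda^{\beta(p-n+1)/2-1}e^{-\lambda/2}. \tag{1}
$$

For $\beta=1,2,4$ it describes real, complex and quaternion white Wishart matrices. The $\lambda_i$ are unordered, and $\lambda_{(1)}$ is their maximum. We wish to estimate $\alpha=P(\lambda_{(1)}>t)$. Throughout, $\beta>0$, $\gamma_0>1$ and $\delta>0$ are fixed, $n\to\infty$, and

$$
p\ge\gamma_0 n,\qquad t\ge\beta\big(\sqrt p+(1+\delta)\sqrt n\big)^2. \tag{A}
$$

This includes $t=px$ when $p/n\to\gamma\in(1,\infty]$ and $x>\beta(1+\gamma^{-1/2})^2$.

Jiang, Leder and Xu proved that their estimators are logarithmically efficient, and strongly efficient when $n^{5/3}=O(p)$. Their construction uses the constant $c_{n,p,\beta}$ and samples from a second ensemble. He and Xu (2018) adapted it to the ratio of $\lambda_{(1)}$ to the trace. A recent preprint (arXiv:2612.20596) applies conditional Monte Carlo to the smallest eigenvalue of real Wishart matrices. We know of no analysis of the estimators considered here.

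Our problem leads to integrals of powers of the characteristic polynomial. Their freezing transition was predicted for the Gaussian unitary ensemble by Fyodorov and Simm (2016). Berestycki, Webb and Wong (2018) proved convergence to multiplicative chaos for unitary ensembles in the $L^2$ phase. For circular ensembles see Lambert and Najnudel (2024), Assiotis and Najnudel (2026), and Lambert, Najnudel, Paquette and Zeitouni (2026). On the line, Bourgade, Lopatto and Zeitouni (2023) found the leading order of the bulk maximum for every $\beta$. A variance calculation needs more than such limit theorems. It requires negative and mixed fractional moments up to constant factors, including the spectral edges, and we prove these bounds below.

### 1.2 Our contributions

Under (A), Theorem 1 shows that deleting one eigenvalue gives a strongly efficient estimator exactly when $\beta<2$. It also identifies the number of replicates needed, up to constants for $\beta<72$ and up to a factor $n^{o(1)}$ for $\beta\ge72$.

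Theorem 2 concerns the average of the $n$ estimators obtained from a single spectrum. Under (A), its transition is at $\beta=3+2\sqrt2\approx5.83$; the endpoint itself is not decided. In particular, for $\beta=1,2,4$ a bounded number of ordinary spectra determines $\alpha$ to any fixed relative accuracy and confidence.

Section 2 states the results, Section 3 proves them, and the Appendix contains the supporting lemmas. Positive constants $c,C$ depend only on $\beta,\gamma_0,\delta$ and on fixed exponents. We write $x\asymp y$ for $cy\le x\le Cy$, and $\|F\|_q=(E|F|^q)^{1/q}$ for every $q>0$. All bounds are for sufficiently large $n$.

## 2 Main results

### 2.1 Efficiency criteria

An unbiased estimator $Z$ of $\alpha$ is *strongly efficient* if $E[Z^2]/\alpha^2$ stays bounded. By Chebyshev's inequality, a bounded number of replicates then suffices for a given relative accuracy and confidence. A large second moment need not mean that many replicates are necessary (Chatterjee and Diaconis, 2018), so Theorem 1 addresses both criteria.

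### 2.2 Deleting one eigenvalue

For a finite set $\Lambda\subset(0,\infty)$ put

$$
h_\Lambda(y)=w(y)\prod_{\lambda\in\Lambda}|y-\lambda|^\beta,\qquad H(\Lambda)=\int_0^\infty h_\Lambda,\qquad H_t(\Lambda)=\int_{t\vee\max\Lambda}^\infty h_\Lambda .
$$

**Algorithm 1.**

*Step 1.* Draw $\lambda_1,\dots,\lambda_n$ from (1), in random order. Let $\Lambda^{(k)}=\{\lambda_i:i\ne k\}$.

*Step 2.* Return $Z_1$, where $Z_k=nH_t(\Lambda^{(k)})/H(\Lambda^{(k)})$.

We have $Z_k=nP(\lambda_k=\lambda_{(1)}>t\mid\Lambda^{(k)})$, so $EZ_k=\alpha$. This is the Asmussen–Kroese construction. Put $g=\sqrt{\beta/2}$ and, for $L\ge1$,

$$
R_\beta(L)=\begin{cases}1,&\beta<2,\\ (1+\log L)^{1/2},&\beta=2,\\ L^{(g-1)^2}(1+\log L)^{3g/2},&\beta>2.\end{cases}
$$

**Theorem 1.** *Assume (A), and let $\hat\alpha_J$ be the mean of $J=J_n$ independent copies of $Z_1$.*

*(i) If $\beta<72$, then $E[Z_1^2]\asymp R_\beta(n)\,\alpha^2$. Moreover, $\hat\alpha_J/\alpha$ tends in probability to $1$ if $J/R_\beta(n)\to\infty$, and to $0$ if $J/R_\beta(n)\to0$.*

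*(ii) If $\beta\ge72$ and $\varepsilon>0$, then $E[Z_1^2]\ge c\,n^{1+\beta/3-\varepsilon}\alpha^2$. Moreover, $\hat\alpha_J/\alpha$ tends in probability to $1$ if $J\ge n^{1+\beta/3+\varepsilon}$, and to $0$ if $J\le n^{1+\beta/3-\varepsilon}$.*

*In particular, $Z_1$ is strongly efficient if and only if $\beta<2$.*

**Remark 1.** The loss is caused by the hole. If the added eigenvalue is integrated out of the estimator of Jiang, Leder and Xu, one obtains the variable $\alpha W$ of Section 3. Under (A) it is strongly efficient for every $\beta$, by Lemma 6. Lemma 5 shows that the total variation distance between the law of $\Lambda^{(1)}$ and the $(n-1,p-1)$ ensemble tends to $1$ exactly when $\beta\ge2$. The change at $\beta=72$ occurs because the edges then overtake the bulk in the integral $H$.

### 2.3 Averaging over the deleted eigenvalue

**Algorithm 2.** Perform Step 1 of Algorithm 1 and return

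$$
\bar Z=\frac1n\sum_{k=1}^nZ_k=\sum_{k=1}^n\frac{H_t(\Lambda^{(k)})}{H(\Lambda^{(k)})}.
$$

**Theorem 2.** *Assume (A).*

*(i) If $\beta<3+2\sqrt2$, then $E[\bar Z^2]\le C\alpha^2$.*

*(ii) If $\beta>3+2\sqrt2$, then $E[\bar Z^2]/\alpha^2\to\infty$.*

For the classical ensembles, the theorems give the following orders.

| | real | complex | quaternion |
|---|---|---|---|
| $E[Z_1^2]/\alpha^2$ | $1$ | $\sqrt{\log n}$ | $n^{3-2\sqrt2}(\log n)^{3/\sqrt2}$ |
| $E[\bar Z^2]/\alpha^2$ | $1$ | $1$ | $1$ |

**Remark 2.** Theorem 2 counts spectra rather than operations. Algorithm 2 evaluates $2n$ one-dimensional integrals per spectrum, and we do not claim that it runs faster than importance sampling.

## 3 Proof of Theorems

**Outline of proofs.** For $j=1,2$, let $P_j$ and $E_j$ refer to the $(n-j,p-j)$ ensemble, which has the same weight $w$. On configurations of $n-1$ points define

$$
M=H/E_1H,\qquad W=H_t/E_1H_t .
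$$

Integrating (1) over $\lambda_1$ shows that $\Lambda^{(1)}$ has law $M\,dP_1$ and that $\alpha=nE_1H_t/E_1H$. Hence

$$
Z_1=\alpha W/M,\qquad E[Z_1^2]/\alpha^2=E_1[W^2/M]. \tag{2}
$$

The factor $W$ has bounded moments. We estimate $M$ by comparing $h_\Lambda$ with the exponential of a log-correlated Gaussian field. Theorem 2 requires a version of (2) with two holes. Pairs of holes at distance $r$ contribute roughly $r^{1-2(g-1)^2}$, and this exponent changes sign at $\beta=3+2\sqrt2$.

**Notation.** Under $P_j$ put

$$
N=n-j,\quad p_*=N+p-n+1-2/\beta,\quad \tau=\sqrt{N/p_*},\quad \ell(x)=1+\tau^2+\tau x .
$$

By (A), $\tau$ stays below a constant smaller than $1$. Change variables by $\lambda=\beta p_*\ell(x)$, and call the rescaled points $x_1,\dots,x_N$. The weight becomes a multiple of $e^{-\beta NV/2}$ on $\{\ell>0\}$, where $V'(x)=(x+2\tau)/\ell(x)$. The Marchenko–Pastur density becomes $\rho(u)=\sqrt{4-u^2}/(2\pi\ell(u))$ on $[-2,2]$. Let

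$$
U(z)=\int\log|z-u|\rho(u)\,du,\qquad X(z)=\sum_{i=1}^N\log|z-x_i|-NU(z).
$$

Let $\mathcal E=V-2U+\text{const}$, with the constant chosen so that $\mathcal E=0$ on $[-2,2]$. Put $a(L)=L^{\beta/2}/R_\beta(L)$. In the new variable, $h_\Lambda(y)\,dy$ is a deterministic multiple of

$$
S(dx)=a(N)^{-1}e^{\beta X(x)-\beta N\mathcal E(x)/2}\,dx .
$$

Write $|S|$ for its total mass, and $S[x]=\int|y-x|^\beta S(dy)$.

Let $\kappa_*$ be the power of $2$ in $[N^{-2/3},2N^{-2/3})$. Divide $[-2,2]$ into *shells*: the intervals $\pm[2-2\kappa,2-\kappa]$ for dyadic $\kappa\in[\kappa_*,1]$, and the two *terminal* shells $\pm[2-\kappa_*,2]$. Let $\kappa(u)$ be the length of the shell containing $u$, and put

$$
\eta(u)=\frac1{N\sqrt{\kappa(u)}},\qquad z_u=u+i\eta(u),\qquad \omega(u)=\frac1{N\kappa(u)\sqrt{2-|u|}} .
$$

Then $\eta\le\kappa_*$ everywhere, and $\eta\asymp\kappa_*$ on the terminal shells.

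Fix a smooth, nonnegative, positive definite function $\mathsf k$ supported in $[-1,1]$, with $\mathsf k(0)=1$. Let $G_T(u)$ be the centered Gaussian field with

$$
E\,G_T(u)G_{T'}(u')=\int_0^{T\wedge T'}\mathsf k(e^v(u-u'))\,dv .
$$

The increment $G_{s+T}-G_s$ is independent of $G_s$ and has the law of $G_T(e^s\,\cdot)$. Its range of dependence is $e^{-s}$. The field $G(u)=G_{\log(1/\eta(u))}(u)$ has covariance

$$
K(u,u')=-\log\big(|u-u'|+\eta(u)+\eta(u')\big)+O(1). \tag{3}
$$

Finally, define two random measures on $[-2,2]$:

$$
Y(du)=\frac{e^{\beta X(z_u)}}{a(N)}\,du,\qquad Y^G(du)=\frac{\kappa(u)^{(2-\beta)/4}e^{\sqrt\beta\,G(u)}}{a(N)}\,du .
$$

Lemma 1, applied to a point mass, gives for fixed $\varepsilon\ge0$

$$
\|Y(du)/du\|_{1+\varepsilon}\asymp R_\beta(N)\sqrt{\kappa(u)}\;\eta(u)^{-\varepsilon\beta/2}. \tag{4}
$$

### Proof of Theorem 1

Norms here refer to $P_1$. By Lemma 6 and the Paley–Zygmund inequality, $P_1(W\ge1/2)\ge c$. Markov's inequality gives $P_1(M>C\|M\|_q)\le c/2$ for large $C$. Combining these facts with (2), and using the Cauchy–Schwarz inequality for the upper bound, we get

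$$
c/\|M\|_q\le E[Z_1^2]/\alpha^2\le C\|1/M\|_2\qquad(0<q\le1).
$$

Next, by subadditivity of $x\mapsto\min(x,1)$,

$$
E\min(\hat\alpha_J/\alpha,1)\le E\min(Z_1/\alpha,J)=E_1\min(W,JM)\le E_1\big[W^{1-q/2}(JM)^{q/2}\big]\le C(J\|M\|_q)^{q/2}.
$$

In the other direction, the von Bahr–Esseen inequality gives

$$
E|\hat\alpha_J/\alpha-1|^{1+q/2}\le CJ^{-q/2}E_1\big[W^{1+q/2}M^{-q/2}\big]\le C(\|1/M\|_q/J)^{q/2}.
$$

All assertions now follow from Lemma 5, used with $\varepsilon/2$ in case (ii). ∎

### Proof of Theorem 2

By exchangeability,

$$
E[\bar Z^2]=\tfrac1nE[Z_1^2]+\tfrac{n-1}nE[Z_1Z_2]\le E[Z_1^2].
$$

Theorem 1 therefore settles $\beta<2$ and $\beta\ge8$. For $2\le\beta<8$ the first term is $o(\alpha^2)$, and it remains to study $E[Z_1Z_2]$.

With $\Lambda=\{\lambda_3,\dots,\lambda_n\}$, the law (1) equals

$$
\frac{|\lambda_1-\lambda_2|^\beta h_\Lambda(\lambda_1)h_\Lambda(\lambda_2)}{E_1H\cdot E_2H}\,d\lambda_1\,d\lambda_2\,P_2(d\Lambda).
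$$

Selberg's formula gives $E_1H=2^{\beta(n+p-1)/2}\Gamma(1+\beta n/2)\Gamma(\beta p/2)/\Gamma(1+\beta/2)$. Thus $E_1H/E_2H\asymp(np)^{\beta/2}\asymp(\beta p_*\tau)^\beta$. Let $W_x$ be the value of $W$ after the point with rescaled position $x$ is added to $\Lambda$. Using (2) and rescaling, we obtain

$$
\frac{E[Z_1Z_2]}{\alpha^2}\asymp E_2\iint W_xW_{x'}\frac{|x-x'|^\beta\,S(dx)S(dx')}{S[x]\,S[x']} . \tag{5}
$$

*The proof of (i).* Let $\Theta=1/\min\{Y([-1,-\frac12]),Y([\frac12,1])\}$. Both $\Theta$ and $W_0$ have bounded moments of every order, by Lemmas 4(a) and 6. Lemmas 2(b) and 6 give

$$
S[x]\ge c(1+|x|)^\beta/\Theta,\qquad W_x\le C(1+|x|)^\beta W_0 .
$$

First consider the part of (5) where $|x|>2$. Bound $W_{x'}/S[x']$ by $CW_0\Theta$. The integral over $x'$ then cancels $S[x]$. By Lemma 2(c), Hölder's inequality and (4), this part is at most

$$
C\,E_2\Big[W_0^2\Theta\int\omega\,dY\Big]\le CN^{\varepsilon\beta/2}R_\beta(N)\frac{\log N}N ,
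$$

which tends to $0$ for small $\varepsilon$. The part where $|x'|>2$ is symmetric.

Off the diagonal, $[-2,2]^2$ is covered by squares $I\times I'$, where $I,I'$ are dyadic intervals of a common length $r\le1$ at distance between $r$ and $2r$. There are $O(1/r)$ such squares for each $r$. On one of them we have $S[x]\ge\max\{r^\beta S(I'),c/\Theta\}$, and similarly for $S[x']$. So for $0<q'\le1$, Lemma 2(a) bounds the integral over $I\times I'$ by

$$
CW_0^2r^{-\beta}\min\{1,\Theta r^\beta S(I)\}\min\{1,\Theta r^\beta S(I')\}\le CW_0^2\Theta^{2q'}r^{2\beta q'-\beta}\big(Y(I)Y(I')\big)^{q'} .
$$

For $2\le\beta<3+2\sqrt2$ we have $(1+\beta)^2<8\beta$. We may therefore choose

$$
\frac{1+\beta}{2\beta}<q'<q<\frac1g .
$$

By Hölder's inequality and Lemma 4(c), the expected contribution of the square is at most $Cr^{2\beta q'-\beta}$. The total is at most $C\sum_r r^{2\beta q'-\beta-1}\le C$, where the sum is over dyadic $r\le1$. This proves (i).

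*The proof of (ii).* Let $3+2\sqrt2<\beta<8$. Fix a small $\varepsilon>0$, then a small $r>0$, and let $n\to\infty$. Choose order $1/r$ points $x_0\in[\frac14,\frac34]$, spaced $10r$ apart. For each of them put

$$
I_1=[x_0,x_0+r],\qquad I_2=[x_0+4r,x_0+5r],
$$

and let $I_j^+$ be the $r$-neighbourhood of $I_j$. Define

$$
Y_0=\int(r+|u-x_0|)^\beta(1+\omega(u))\,Y(du),\qquad F=\frac{Y(I_1)Y(I_2)}{Y_0^2}\le r^{-2\beta}.
$$

Let $F^G$ be the same expression with $Y^G$ in place of $Y$. We claim that

$$
EF^G\ge r^{4g-2\beta+O(\varepsilon)} \tag{6}
$$

for small $r$ and all large $n$, where the constant in $O(\varepsilon)$ depends only on $\beta$.

Assume (6) for the moment. For large $n$ we have $\omega\le r^\beta$ on $[-1,1]$. Lemma 2(a),(c) then gives $S[x]\le CY_0$ on $I_1^+\cup I_2^+$, and also $S([-2,2])\le Cr^{-\beta}Y_0$. By Lemma 2(d),

$$
F\le C\,S(I_1^+)S(I_2^+)/Y_0^2+o(1),
$$

with a deterministic $o(1)$. So the square $I_1^+\times I_2^+$ contributes to (5) at least

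$$
cr^{\beta+2\varepsilon}\big(E_2F-r^{-2\beta}P_2(W_0<r^\varepsilon)\big)-o(1).
$$

Lemma 1 gives $E_2F\asymp EF^G$. Lemma 6 gives $P_2(W_0<r^\varepsilon)\le C_kr^{k\varepsilon}+o(1)$ for every $k$. The squares are disjoint, and summing over them yields

$$
\liminf_{n\to\infty}E[Z_1Z_2]/\alpha^2\ge r^{4g-\beta-1+O(\varepsilon)} .
$$

Since $4g-\beta-1=1-2(g-1)^2<0$, the right side tends to infinity as $r\to0$ when $\varepsilon$ is small.

It remains to prove (6). Put $s=\log(1/r)$ and apply the Cameron–Martin formula for the variable $2\sqrt2\,G_s(x_0)$. The shift multiplies $Y^G(du)$ by a factor comparable to $(r+|u-x_0|)^{-4g}$. Hence

$$
EF^G\asymp r^{4-8g}\,E\Big[e^{-2\sqrt2G_s(x_0)}\frac{Y^G(I_1)Y^G(I_2)}{\mathcal D^2}\Big],\qquad \mathcal D=\int(r+|u-x_0|)^{\beta-4g}(1+\omega)\,dY^G. \tag{7}
$$

Let $\mathcal D'$ be the part of $\mathcal D$ coming from outside $I_1^+\cup I_2^+$. Cut $[0,1]$ according to the dyadic size $d$ of $r+|u-x_0|$, and use Lemma 4(a) there and Lemma 4(b) elsewhere. Since $\beta>2g$, for small $q>0$ we get

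$$
E(\mathcal D')^q\le C+C\sum_d d^{\,q(\beta-2g)-2g^2q^2}\le C .
$$

Thus, for small $r$, the event

$$
A_0=\{\mathcal D'\le r^{-\varepsilon},\ |G_s|\le\varepsilon s\text{ on }I_1^+\cup I_2^+\}
$$

has probability at least $3/4$. On $A_0$, formulas (20) and (21) give $Y^G(I)=r^{2g+O(\varepsilon)}Q(I)$ for each of the six intervals $I$ of length $r$ that make up $I_1^+\cup I_2^+$.

Put $L=r^{2g-\beta}$ and $A_j=\{Q(I_j)>L\}$ for $j=1,2$. By Lemma 3, $P(A_j)\ge cL^{-1/g}$ for large $n$. The field $G-G_s$ has range of dependence $r$, so $A_0,A_1,A_2$ are independent.

Let $B_j$ be the event that $Q(I)>Lr^{-\varepsilon}$ for one of the three pieces $I$ of $I_j^+$. It is independent of $A_{3-j}$. Lemma 3, with $q$ close to $1/g$, shows that $P(B_j)=o(L^{-1/g})$ as $r\to0$. Therefore

$$
P\big((A_0\cap A_1\cap A_2)\setminus(B_1\cup B_2)\big)\ge cL^{-2/g}=cr^{4g-4}.
$$

On this event, $Y^G(I_j)\ge r^{4g-\beta+O(\varepsilon)}$ and $\mathcal D\le r^{-O(\varepsilon)}$. Substitution into (7) proves (6). ∎

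## Appendix: Auxiliary Lemmas

Lemmas 1, 2 and 4 hold under both $P_1$ and $P_2$. For $\zeta\notin[-2,2]$ write $\zeta=\xi+1/\xi$ with $|\xi|<1$, and put

$$
b(\zeta)=\sqrt{\zeta^2-4}=\frac1\xi-\xi,\qquad m(\zeta)=\int\frac{\rho(u)\,du}{\zeta-u}=\frac{\zeta+2\tau-b}{2\ell}=\frac{\xi}{1+\tau\xi}.
$$

Then $\ell m=\xi+\tau$.

The proof of Lemma 1 combines Gaussian interpolation (Kahane, 1985) with the loop equation (Johansson, 1998). The loop equation serves as an approximate Gaussian integration by parts, as in Lambert, Ledoux and Webb (2019). Step 3 adapts the moment argument of Bourgade, Mody and Pain (2022) to a point sampled from the Gibbs measure of the field.

**Lemma 1.** *Fix $q_1,\dots,q_k\in\mathbb R$. Uniformly over nonzero finite measures $\sigma_1,\dots,\sigma_k$ on $[-2,2]$,*

$$
E\prod_{l=1}^k\Big(\int e^{\beta X(z_u)}\sigma_l(du)\Big)^{q_l}\asymp E\prod_{l=1}^k\Big(\int\kappa(u)^{(2-\beta)/4}e^{\sqrt\beta G(u)}\sigma_l(du)\Big)^{q_l}.
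$$

*Proof.* *Step 1: deterministic bounds.* Let $m_N(\zeta)=N^{-1}\sum_i(\zeta-x_i)^{-1}$ and $\Delta=m_N-m$. Then

$$
\Pi:=\ell m_N^2-(\zeta+2\tau)m_N+1=\Delta(\ell\Delta-b).
$$

In this proof $\zeta=u+iy$, where $|u|\le2$, $y=v\eta(u)$ and $v\ge1$, and $\kappa=\kappa(u)$. Since $\operatorname{Re}b^2\le0$ and $\operatorname{Im}b^2=2uy$,

$$
|b|^2\asymp(\kappa+y)(1+y),\quad \operatorname{Im}b\asymp|b|,\quad |\operatorname{Re}b|\le\frac{Cy}{|b|},\quad c\le|\ell|\le\frac{C|b|}{\sqrt\kappa}. \tag{8}
$$

We also have $\operatorname{Im}b=|\operatorname{Im}\xi|(|\xi|^{-2}+1)$ and $y=|\operatorname{Im}\xi|(|\xi|^{-2}-1)$.

Put $\Xi=Ny|\Delta|$ and $B=1+|\ell\Delta/b|$. By (8), $B-1\le C\Xi/v$, and $B-1\asymp\Xi$ when $v=1$. We claim that

$$
|\ell\operatorname{Im}m_N|\le C|b|B,\qquad Ny|\Pi|/|b|\asymp\Xi B. \tag{9}
$$

The first bound follows from $|\operatorname{Im}m|\le C|\operatorname{Im}\xi|$ for $y\le1$, and from $|\ell m|\le2$ for $y>1$. For the second it suffices to show $|\ell\Delta-b|\ge c|b|$. If $y\ge8$, then $|\ell\Delta|\le|b|/2$. If $y<8$, write $\ell\Delta-b=\ell\,(m_N-(\xi+\tau)^{-1})$, and note that $\operatorname{Im}m_N<0$ while $\operatorname{Im}(\xi+\tau)^{-1}\ge c|b|$.

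Let $\psi(x)=\ell(x)/(\zeta-x)=\ell(\zeta)/(\zeta-x)-\tau$, so that $|\psi|\le2|\ell(\zeta)|/y$. For $z'=z_{u'}$ define

$$
D(\zeta,z')=\frac2N\sum_i\psi(x_i)\operatorname{Re}\frac1{z'-x_i}=\sum_{z\in\{z',\bar z'\}}\frac{(\ell m_N)(z)-(\ell m_N)(\zeta)}{\zeta-z}.
$$

Split $D=D_0+D_1$ according to $m_N=m+\Delta$. If $\xi'$ corresponds to $z'$, then

$$
D_0=\frac{\xi\xi'}{1-\xi\xi'}+\frac{\xi\bar\xi'}{1-\xi\bar\xi'},\qquad |D_0|\le\frac{4|\xi|}{1-|\xi|^2}\le\frac{2|b|}y .
$$

We claim that

$$
|D(\zeta,z')|\le\frac{C|b(\zeta)|}y\big(B(\zeta)+\Xi(z')\big). \tag{10}
$$

If $|\zeta-z'|\ge y/2$, this follows from $|\Delta(z')|=\Xi(z')\sqrt{\kappa(u')}$ and $\kappa(u')\le C(\kappa+|u-u'|)$. Otherwise $y\asymp\eta(u')$ and $|z'-x_i|\ge|\zeta-x_i|/2$. The first formula for $D$ then gives $|D|\le C(1+|\operatorname{Im}m_N(\zeta)|/y)$, and (9) applies.

*Step 2: the tilted loop equation.* Integration by parts against the vector field $\sum_i\psi(x_i)\partial_i$ gives

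$$
E[\Pi f]=\frac{2-\beta}{\beta N}E[\ell m_N'f]-\frac2{\beta N^2}E\sum_i\psi(x_i)\partial_if \tag{11}
$$

for smooth $f$ which, together with its gradient, has polynomial growth. There is no boundary term, because $\psi$ times the weight vanishes where $\ell=0$.

Take $G$ independent of the eigenvalues, and let $\mu(u)=\frac{2-\beta}{4\beta}\log\kappa(u)$. For $0\le\theta\le1$ set

$$
X_\theta(u)=\mu(u)+\sqrt\theta\,(X(z_u)-\mu(u))+\sqrt{(1-\theta)/\beta}\;G(u),\qquad \Phi_\theta=\prod_l\Big(\int e^{\beta X_\theta}d\sigma_l\Big)^{q_l}.
$$

We must show that $E\Phi_1\asymp E\Phi_0$. For fixed $n$ and $p$, the quantities $e^{\pm X(z_u)}$ are bounded by a polynomial in the $|x_i|$, uniformly in $u$, and $\sup|G|$ has Gaussian tails. This justifies the differentiations below.

Define $\hat E$ as follows. First tilt the law of the eigenvalues and of $G$ by $\Phi_\theta/E\Phi_\theta$. Then draw conditionally independent points $u_l,u_l'$ from the probability measure proportional to $e^{\beta X_\theta}d\sigma_l$, for each $l$. Fix $j\le k$, and for a function $\varphi$ on $[-2,2]$ write

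$$
\mathcal L\varphi=\varphi(u_j)+\sum_l(q_l-\mathbf 1_{l=j})\varphi(u_l').
$$

Apply (11) to $f\,\Phi_\theta e^{\beta X_\theta(u)}/\int e^{\beta X_\theta}d\sigma_j$, where $f$ may depend on $u$, and integrate against $\sigma_j(du)$. With $\zeta=u_j+iv\eta(u_j)$ this gives

$$
\hat E[\Pi f]=\frac{2-\beta}{\beta N}\hat E[\ell m_N'f]-\frac2{\beta N^2}\hat E\sum_i\psi(x_i)\partial_if+\frac{\sqrt\theta}N\hat E\big[f\,\mathcal LD(\zeta,z_\cdot)\big]. \tag{12}
$$

*Step 3: a local law at the sampled points.* Take $f=\bar\Pi\,(Ny/|b|)^2$ in (12). We have

$$
|m_N'|\le\frac{|\operatorname{Im}m_N|}y,\qquad \partial_i\Pi=\frac{2\ell\Delta-b}{N(\zeta-x_i)^2}.
$$

By (9), the left side of (12) is comparable to $\hat E[\Xi^2B^2]$. The first two terms on the right are at most $C\hat E[\Xi B^2]$ and $C\hat E[B^2]$. The third is controlled by (10). Put $\Xi_*=\max_l\hat E\,\Xi(z_{u_l})^2$, which is finite because $\Xi\le2N$. Since $u_l'$ and $u_l$ have the same law, Young's inequality gives

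$$
\hat E[\Xi^2B^2]\le C\hat E[B^2]+C\Xi_* .
$$

As $B\le1+C\Xi$, we have $CB^2\le\frac12\Xi^2B^2+C'$ pointwise. Thus $\hat E[\Xi^2B^2]\le C(1+\Xi_*)$. For $v=1$ we have $B\ge c\,\Xi$, and maximizing over $j$ yields $\Xi_*^2\le C(1+\Xi_*)$. Therefore

$$
\hat E\,\Xi(u_j+iv\eta(u_j))^2\le C\qquad\text{for all }j,\ v\ge1,\ \theta\in[0,1]. \tag{13}
$$

It follows that the quantity

$$
\mathcal R(u)=1+\Xi(z_u)+\int_1^\infty\Xi(u+iv\eta(u))^2\,\frac{dv}{v^2}
$$

has bounded $\hat E$-mean at every sampled point.

*Step 4: mean and covariance.* Integrals in $\zeta$ now run vertically from $z_u$ to $u+i\infty$. We have

$$
X(z_u)=-N\operatorname{Re}\int\Delta\,d\zeta=N\operatorname{Re}\int(\Pi-\ell\Delta^2)\frac{d\zeta}b .
$$

Use (12) with $f=i\eta(u_j)/b(\zeta)$ and integrate over $v$. This gives

$$
\hat EX(z_{u_j})=\hat E\,\hat\mu(u_j)+\sqrt\theta\,\hat E\,\mathcal L\hat K(u_j,\cdot), \tag{14}
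$$

where

$$
\hat\mu(u)=\operatorname{Re}\int\Big(\frac{2-\beta}\beta\ell m_N'-N\ell\Delta^2\Big)\frac{d\zeta}b,\qquad \hat K(u,u')=\operatorname{Re}\int D(\zeta,z_{u'})\frac{d\zeta}b .
$$

We show that

$$
|\hat\mu(u)-\mu(u)|\le C\mathcal R(u),\qquad |\hat K(u,u')-K(u,u')|\le C(\mathcal R(u)+\mathcal R(u')). \tag{15}
$$

For the deterministic parts use $d\zeta/b=-d\xi/\xi$. With $\xi,\xi'$ corresponding to $z_u,z_{u'}$,

$$
\operatorname{Re}\int\frac{\ell m'}b\,d\zeta=\tfrac12\log|1-\xi^2|-\log|1+\tau\xi|=\tfrac14\log\kappa+O(1),
$$

$$
\operatorname{Re}\int\frac{D_0}b\,d\zeta=-\log\big(|1-\xi\xi'|\,|1-\xi\bar\xi'|\big)=-\log|z_u-\bar z_{u'}|+O(1).
$$

The last equality uses $|z_u-\bar z_{u'}|=|\xi-\bar\xi'||1-\xi\bar\xi'|/|\xi\xi'|$ and

$$
|1-\xi\xi'|^2=|\xi-\bar\xi'|^2+(1-|\xi|^2)(1-|\xi'|^2)\asymp|\xi-\bar\xi'|^2 .
$$

This comparison holds because $1-|\xi|^2\le|b(z_u)|\le C|\operatorname{Im}\xi|\le C|\xi-\bar\xi'|$, and likewise for $\xi'$. By (3), the deterministic parts agree with $\mu$ and $K$ up to $O(1)$.

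For the remainder of $\hat\mu$, (8) gives $N|\ell\Delta^2/b|\,dy\le C\,\Xi^2v^{-2}dv$. The term $\int\ell\Delta'\,d\zeta/b$ is $O(\mathcal R(u))$ after an integration by parts, since $|(\ell/b)'|\le2|\ell/b|/y$.

It remains to bound $\operatorname{Re}\int D_1\,d\zeta/b$. The range $|\zeta-z'|<y/2$ has $y\asymp\eta(u')$, so by (10) it contributes $O(\mathcal R(u)+\mathcal R(u'))$. On the other range, the terms containing $(\ell\Delta)(\zeta)$ contribute at most $C\int(B-1)\,dy/y\le C\mathcal R(u)$. What is left is

$$
\operatorname{Re}\Big\{(\ell\Delta)(z')\int_{|\zeta-z'|\ge y/2}\Big(\frac{\chi}{\zeta-z'}+\frac{\bar\chi}{\bar\zeta-z'}\Big)dy\Big\},\qquad \chi=\frac i{b(\zeta)} . \tag{16}
$$

Put $d=|u-z'|$. Both denominators have modulus at least $c(d+y)$, and their sum is $2(u-z')$. By (8), $|\operatorname{Im}\chi|\le Cy/|b|^3$. Separating the real and imaginary parts of $\chi$, we bound the integral in (16) by

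$$
C\int_0^\infty\Big(\frac d{(\kappa+y)^{1/2}(d+y)^2}+\frac y{(\kappa+y)^{3/2}(d+y)}\Big)dy\le\frac C{\sqrt{\kappa+d}}\le\frac C{\sqrt{\kappa(u')}} .
$$

So (16) is $O(\Xi(z'))$, and (15) follows.

*Step 5: interpolation.* Differentiation gives

$$
\frac d{d\theta}\log E\Phi_\theta=\frac\beta2\sum_jq_j\,\hat E\Big[\frac{X(z_{u_j})-\mu(u_j)}{\sqrt\theta}-\frac{G(u_j)}{\sqrt{\beta(1-\theta)}}\Big].
$$

By Gaussian integration by parts, $\hat EG(u_j)=\sqrt{\beta(1-\theta)}\,\hat E\mathcal LK(u_j,\cdot)$. By (13)–(15), the derivative is therefore $O(\theta^{-1/2})$. Integration over $[0,1]$ completes the proof. ∎

**Lemma 2.** *For every configuration the following hold.*

*(a) $S\le CY$ as measures on $[-2,2]$.*

*(b) $Y(I)\le C|S|$ for every shell $I$. For every real $x$,*

$$
S[x]\ge c(1+|x|)^\beta\min\{Y([-1,-\tfrac12]),Y([\tfrac12,1])\}.
$$

*(c) $\int_{|x|>2}(1+|x|)^\beta S(dx)\le C\int\omega\,dY$.*

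*(d) If $I\subset[-1,1]$ is an interval of length $r$ with $r$-neighbourhood $I^+$, then $Y(I)\le CS(I^+)+C(Nr)^{-1}S([-2,2])$.*

*Proof.* We have $|u-x_i|\le|z_u-x_i|$, and $U(z_u)-U(u)=\int_0^{\eta(u)}|\operatorname{Im}m(u+iy)|\,dy\le C/N$. This proves (a).

In the variable $\xi$,

$$
X=\sum_i\log|1-x_i\xi+\xi^2|-N\int\log|1-u\xi+\xi^2|\rho(u)\,du
$$

is subharmonic in the unit disc. Let $f$ be subharmonic in the disc and continuous on its closure, with boundary values depending only on $v=\xi+1/\xi$. The Poisson inequality reads

$$
f(z)\le\frac1\pi\int_{-2}^2f(v)\operatorname{Re}\frac{b(z)}{z-v}\,\frac{dv}{\sqrt{4-v^2}} . \tag{17}
$$

Take $f=|1-\xi^2|e^{\beta X}$. The first factor equals $\sqrt{4-v^2}$ on the boundary, so (8) gives

$$
e^{\beta X(z_u)}\le C\int_{-2}^2e^{\beta X(v)}\frac{\eta(u)}{|z_u-v|^2}\Big(1+\frac{|u-v|}{\kappa(u)}\Big)dv . \tag{18}
$$

The integral of this kernel over $u$ in any shell is bounded. Its integral over the interval $I$ of part (d) is at most $C/(Nr)$ when $v\notin I^+$. This proves (d) and the first part of (b). Multiplying $f$ by $|\xi(z-x)|^\beta$ preserves subharmonicity, and the same argument gives $S[x]\ge c\int_{-1}^1|u-x|^\beta Y(du)$. This proves the rest of (b).

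For $|x|=2+d$ we have $\mathcal E'=b/\ell$, and hence $\mathcal E(x)\ge c\min(d^{3/2},d)$. Apply (17) with $f=e^{\beta X}$ at $z=x$, and use

$$
\int_0^\infty(3+d)^\beta\frac{\sqrt{d(4+d)}}{d+2-|v|}\,e^{-cN\min(d^{3/2},d)}\,\mathrm dd\le\frac C{N\kappa(v)} .
$$

Together with (a), this gives (c). ∎

We next turn to the Gaussian field. Let

$$
Q_T=a(e^T)^{-1}\int_0^1e^{\sqrt\beta G_T(u)}du .
$$

We use the following published results. As $T\to\infty$, the variable $Q_T$ converges in law to a variable with values in $(0,\infty)$. This is due to Kahane (1985) for $\beta<2$, to Duplantier, Rhodes, Sheffield and Vargas (2014) for $\beta=2$, and to Madaule, Rhodes and Vargas (2016, Theorem 2.2) for $\beta>2$. In the last case the limit has Laplace transform $\theta\mapsto E\exp(-\theta^{1/g}\mathcal M)$, for a random variable $\mathcal M\in(0,\infty)$.

**Lemma 3.** *We have $\sup_{T\ge0}EQ_T^q<\infty$ for every $q<0$ and, if $\beta\ge2$, for $0<q<1/g$. If $\beta>2$, then $\liminf_{T\to\infty}P(Q_T>L)\ge cL^{-1/g}$ for all $L\ge1$.*

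*Proof.* For $\beta>2$ the limit is $\mathcal M^g$ times an independent positive stable variable of index $1/g$. This gives the last assertion.

The cited results, together with $EQ_T^{\pm1}\le Ce^{CT}$, show that $\{\log Q_T\}_{T\ge0}$ is tight. Let $e^s$ be a large even integer, and cut $[0,1]$ into cells $I$ of length $e^{-s}$. Then

$$
Q_{T+s}\ge e^{-c_\beta s}\max_I\,e^{\sqrt\beta\min_IG_s}\,Q_T^I, \tag{19}
$$

where $c_\beta=2g$ for $\beta\ge2$ and $c_\beta=1+\beta/2$ otherwise. The $Q_T^I$ are copies of $Q_T$ independent of $G_s$, and those belonging to cells of the same parity are independent.

*Negative moments.* Choose $c_0\le1$ with $P(Q_T\le c_0)\le1/2$ for all $T$. The inequalities of Dudley and Borell give $P(\min_{[0,1]}G_T<-(C+A)s)\le e^{-A^2s/2}$ for $T\le s$ and $A>0$. Hence, for all $T$,

$$
P\big(Q_T<c_0e^{-(C+\sqrt\beta A)s}\big)\le e^{-A^2s/2}+2^{-e^s/2}.
$$

For $T\ge s$ this follows from (19), and for $T<s$ from the bound on the minimum alone. Since $A$ is arbitrary, all negative moments are bounded.

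*Positive moments.* Let $\beta\ge2$, and fix $v\in(0,1)$ and a small $\varepsilon>0$. By Kahane's result, $\int_0^1e^{\sqrt2vG_s-v^2s}$ has a positive limit. The part of this integral where $|G_s-\sqrt2vs|>\varepsilon s$ has mean $o(1)$. So, with probability tending to one, the set where $G_s\ge(\sqrt2v-\varepsilon)s$ has measure at least $e^{-(v^2+2\varepsilon)s}$.

By Borell's inequality and a union bound, with probability tending to one $G_s$ oscillates by at most $\varepsilon s$ on every cell. On these two events, at least $k_s=\frac12e^{(1-v^2-2\varepsilon)s}$ cells of one parity satisfy $\min_IG_s\ge(\sqrt2v-2\varepsilon)s$.

Choose $L_0$ with $P(Q_T>L_0)\le1/2$ for all $T$. For large $s$ and every $T$ we must have

$$
P\big(Q_T>L_0e^{(2g(1-v)+2\sqrt\beta\varepsilon)s}\big)\le1/k_s ,
$$

since otherwise (19) would give $P(Q_{T+s}>L_0)\ge1-e^{-1}-o(1)$. This is a uniform power bound on the tail of $Q_T$. Its exponent tends to $(1+v)/(2g)$ as $\varepsilon\to0$, and $v$ may be taken close to $1$. ∎

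Now let $\beta\ge2$. Let $I$ be an interval of length $r\in[\eta,\kappa]$ inside a shell with parameters $\kappa,\eta$, and put $s=\log(1/r)$. Splitting off $G_s$ gives

$$
\min_Ie^{\sqrt\beta G_s}\le\frac{Y^G(I)}{a_IQ(I)}\le\max_Ie^{\sqrt\beta G_s},\qquad a_I=\frac{\kappa^{(2-\beta)/4}\,r\,a(r/\eta)}{a(N)} . \tag{20}
$$

Here $Q(I)$ is a function of $G-G_s$ on $I$, with the law of $Q_{\log(r/\eta)}$. From the definition of $a$,

$$
\kappa^{g-g^2/2}r^{2g}\le a_I\le C(1+s)^{3g/2}\kappa^{g-g^2/2}r^{2g}. \tag{21}
$$

**Lemma 4.** *Let $\beta\ge2$, $0<q<1/g$, $q'>0$ and $\varepsilon>0$. The following bounds hold for $Y$, and also with $Y^G$ in place of $Y$.*

*(a) For $I$ as in (20),*

$$
EY(I)^q\le C\kappa^{q(g-g^2/2)}r^{2gq-g^2q^2-\varepsilon},\qquad EY(I)^{-q'}\le C\kappa^{-q'(g-g^2/2)}r^{-2gq'-g^2q'^2}.
$$

*(b) $E\big(\int(1+\omega)\,dY\big)^q\le C\sum_\kappa\kappa^{qg(6-g)/2-g^2q^2-\varepsilon}$, where the sum is over dyadic $\kappa\in[\kappa_*,1]$.*

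*(c) Suppose $\beta\le8$. If $I,I'\subset[-2,2]$ are dyadic intervals of length $r\le1$ at distance at least $r$, then $E[Y(I)^qY(I')^q]\le C$.*

*Proof.* By Lemma 1 it suffices to treat $Y^G$.

(a) On $I$ the field $G_s$ has variance $s$ and bounded expected maximum. Gaussian concentration gives $E\max_Ie^{\theta G_s}\le Ce^{\theta^2s/2}$ for each fixed real $\theta$. Now apply (20), (21) and Lemma 3.

(b) Use the subadditivity of $x\mapsto x^q$ over shells. On nonterminal shells $\omega\le C$, and (a) applies with $r=\kappa$. On a terminal shell $I$ we have $\int_I(1+\omega)\,du\le C\kappa$ and $\eta\asymp\kappa$. Its contribution to the integral is therefore at most $Ca_I\max_Ie^{\sqrt\beta G}$, which satisfies the same moment bound.

(c) Put $\bar r=\max(r,\sup_I\eta)$, and define $\bar r'$ likewise. We first note that

$$
EY^G(I)^q\le C\bar r^{\,2gq-g^2q^2-\varepsilon}.
$$

If $I$ lies in a shell, enlarge it to length $\bar r$ and use (a) with $g\le2$. Otherwise $I=\pm[2-r,2]$ is a union of shells, and we sum (a) over them.

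Next multiply the covariance between $G|_I$ and $G|_{I'}$ by $\theta\in[0,1]$. By Gaussian integration by parts, the $\theta$-derivative of $\log E[Y^G(I)^qY^G(I')^q]$ is $\beta q^2$ times an average of $K$ over $I\times I'$. By (3), $K\le-\frac12\log(\bar r\bar r')+C$ there. Hence

$$
E[Y^G(I)^qY^G(I')^q]\le C(\bar r\bar r')^{2gq(1-gq)-\varepsilon},
$$

which is bounded when $\varepsilon$ is small. ∎

**Lemma 5.** *Under $P_1$ we have $\|1/M\|_q\le CR_\beta(n)$ for every $q>0$. If $\beta<72$, then $\|M\|_q\le C/R_\beta(n)$ for some $q\in(0,1]$. If $\beta\ge72$ and $\varepsilon>0$, then for some $q\in(0,1]$*

$$
\|M\|_q\le Cn^{-1-\beta/3+\varepsilon},\qquad\|1/M\|_q\le Cn^{1+\beta/3+\varepsilon}.
$$

*Proof.* By Lemma 2, every shell $I$ satisfies

$$
cY(I)\le|S|\le C\int(1+\omega)\,dY .
$$

With (4) this gives $E_1|S|\asymp R_\beta(n)$, so $M\asymp|S|/R_\beta(n)$. Since $Y^G([0,1])=Q_{\log N}$, Lemmas 1 and 3 give the first assertion.

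The second assertion is trivial for $\beta<2$, because $E_1M=1$. For $2\le\beta<72$ we have $g(6-g)>0$. Lemma 4(b), with small $q$ and with $q^2$ in place of $\varepsilon$, then bounds $E_1|S|^q$.

For $\beta\ge72$ the sum in Lemma 4(b) is dominated by $\kappa_*\asymp n^{-2/3}$. For the negative moment, apply Lemma 4(a) to a terminal shell. This gives

$$
\big\||S|^{\pm1}\big\|_q\le Cn^{\pm g(g-6)/3+O(q)} .
$$

The result follows from $(g-1)^2-g(g-6)/3=1+\beta/3$. ∎

**Lemma 6.** *For every $k\ge1$ we have $E_1W^k\le C$ and $E_2W_0^k\le C$. Also $P_2(W_0<\varepsilon)\le C\varepsilon^k+o(1)$, uniformly in $\varepsilon>0$. Finally, $W_x\le C(1+|x|)^\beta W_0$ for all $x$, and $W_x\ge cW_0$ for $|x|\le2$.*

*Proof.* In rescaled coordinates the threshold is at least $2+\delta$. This gives the last assertion.

The $(n-1,p-1)$ ensemble is the spectrum of $\mathbf B^\top\mathbf B$, where $\mathbf B$ is lower bidiagonal with independent entries (Dumitriu and Edelman, 2002). The diagonal entries are $\chi_{\beta(p-i)}$ and the subdiagonal entries are $\chi_{\beta(n-1-i)}$. Removing the first row and column of $\mathbf B^\top\mathbf B$ gives the $(n-2,p-2)$ model. This couples $P_1$ and $P_2$ with interlacing spectra.

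With probability tending to one, every entry is within $\log n$ of the square root of its number of degrees of freedom. Call this event $A$, and put $\sigma_*=\sqrt\beta(\sqrt p+(1+\delta/2)\sqrt n)$. On $A$ both spectra lie in $[\beta p-C\sqrt{np},\sigma_*^2]$. Since $t-\sigma_*^2\ge c\sqrt{np}$, interlacing gives $W\asymp W_0$ on $A$.

Under $P_j$, the density of the ordered values $\sigma_i=\sqrt{\lambda_i}$ is $e^{-|\sigma|^2/2}$ times a log-concave function. So Lipschitz functions satisfy the Gaussian concentration inequality (Ledoux, 2001). For $y\ge t$, the function

$$
F_y=\beta\sum_i\log\big(y-(\sigma_i\wedge\sigma_*)^2\big)
$$

has partial derivatives bounded by $\beta/(\sqrt y-\sigma_*)$. Its Lipschitz constant is thus at most $2\sqrt\beta/\delta$, and $Ee^{\pm k(F_y-EF_y)}\le C$.

Each of $W$ and $W_0$ has the form $\int_t^\infty\prod_i(y-\lambda_i)_+^\beta\,\pi(dy)$ for a deterministic measure $\pi$. Such a variable is at most $\widetilde W=\int e^{F_y}\pi(dy)$, with equality on $A$. Put $c_\pi=\int e^{EF_y}\pi(dy)$. By Jensen's inequality, $\widetilde W/c_\pi$ has bounded positive and negative moments of every order.

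It remains to see that $c_\pi\asymp1$ in both cases. For $W$ this follows from $E_1W=1$. For $W_0$ it then follows from $W\asymp W_0$ on $A$. ∎
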